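# A Sharp Gain Threshold for Doubly Exponential Loss of Learning Signals in Deep-Predictive-Coding Networks with Delocalized Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**—Deep-predictive-coding networks (DPCNs) are hard to train beyond a few stages, and slow inference has been blamed. We prove that a depth limit remains when inference is exact. We study the static generative model behind these networks, in which noisy causes set the variances of Laplace states. We bound the fraction of a deep prediction error that any procedure can recover from a stimulus drawn from the model. As the weight columns become delocalized, with pool sizes and width ratios fixed, the bound after $L$ stages tends to $x_L$, where $x_0=1$, $1/x_L=1+1/(gx_{L-1})^2$, and $g$ is an explicit gain. The weights may be deterministic, convolutional, and over-complete. For $g<2$, the bound is doubly exponentially small in the depth, up to a term that vanishes with delocalization. The number of stimuli needed to learn the next stage is at least proportional to its reciprocal. The recursion and the threshold are both optimal. For every $g>2$, there are networks in which one bottom-up pass recovers at least half of the error at any fixed depth, in the wide limit.

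**Index Terms**—Predictive coding, hierarchical sparse coding, Fisher information, sample complexity

## 1. Introduction

A predictive coder explains stimuli with a hierarchy of latent variables and learns from its prediction errors [2]. In a DPCN [3], the causes at each stage control how strongly the states are penalized. They therefore set the variances of the states, as in the model of Karklin and Lewicki [4]. This makes the causes invariant to the signs of the states.

Sledge and Príncipe [1] report that learning in DPCNs stalls beyond two stages. They attribute this to slow proximal-gradient inference, and they train three stages with a new inertial sequence. Other ways of accelerating hierarchical sparse inference have followed [5]. This leaves a basic question open. If inference were exact and free, how many stages could be learned?

Existing theory does not answer it. Analyses of predictive coders that predict means identify geometric decay of errors with depth and propose remedies [6], [7]. Strong data-processing inequalities also give geometric decay, through one contraction factor per stage [8], [9]. Exact asymptotics for multi-layer inference are available, but they require Gaussian or rotationally invariant random weights [10]–[12]. Learned convolutional dictionaries are not of this kind. Provable deep-learning guarantees such as [13] concern other models.

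Here, we show that a variance-modulating stage with delocalized weights essentially squares a weak signal. We prove a non-asymptotic bound that covers all such weights and all estimators (see Section 3.1). Below a critical gain, it gives doubly exponential decay, down to a floor set by the delocalization. We convert this into a lower bound on the number of training stimuli (see Section 3.2).

We then show that the bound cannot be improved, and that the transition at the critical gain is discontinuous (see Section 4). We also give an explicit network with no floor. Its top weights are identifiable, yet learning them takes a number of stimuli that is exponential in the stimulus dimension.

The mechanism is as follows. A derivative with respect to a variance acts as a second derivative with respect to a mean, as in Price's theorem [14]. A first derivative at stage $L$ thus reaches the stimulus as a derivative of order $2^L$, and noise suppresses high orders. The main work is to control the terms in which the order fails to double (see Appendix A).

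## 2. Predictive Coding

We write $|\cdot|$ for the Euclidean and Frobenius norms, and $\sigma(s)=1/(1+e^{-s})$.

**Definition 1: Generative DPCN.** Fix a depth $L\ge1$, a pool size $p\ge1$, and widths $n_0,\dots,n_L$. Stage $i$ has $n_i$ causes, each of which controls a pool of $p$ states. It has a nonzero matrix $W_i\in\mathbb R^{n_{i-1}\times pn_i}$ and links $v_{i,j}:\mathbb R\to(0,\infty)$. The links are bounded and have bounded, continuous derivatives. Given a top-down prediction $m_L\in\mathbb R^{n_L}$, set, for $i=L,\dots,1$,

$$
\kappa_i=m_i+\epsilon_i,\qquad
\gamma_{i,(j,a)}=v_{i,j}(\kappa_{i,j})^{1/2}\,\xi_{i,(j,a)},\qquad
m_{i-1}=W_i\gamma_i .
$$

The stimulus is $y=\kappa_0=m_0+\epsilon_0$. The prediction errors $\epsilon_i$ are standard Gaussian vectors. The $\xi_{i,(j,a)}$ are symmetric Laplace variables of unit variance. All of these are independent.

To connect this with [1], [3], let $D_i$ be the synthesis dictionaries and $G_i$ the invariance matrices. Suppose that the states have Laplace rates $\alpha(1+e^{-s})$, where $s$ is an entry of $G_i$ applied to the causes. Suppose also that the noise has standard deviation $\tau$ and that each $G_i$ has orthonormal rows. Multiplying the causes by $G_i/\tau$, with $G_0=I$, gives Definition 1 with

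$$
W_i=G_{i-1}D_i/\tau,\qquad v(s)=2\alpha^{-2}\sigma(\tau s)^2 . \tag{2.1}
$$

The model simplifies [1] in three ways. The stimuli are static. All states in a pool share one variance, in place of max unpooling. The causes carry no additional $L_1$ penalty.

**Definition 2: Recoverable Error.** With $m_L=m$ fixed, let $\hat\epsilon=\mathbb E_m[\epsilon_L\mid y]$. Set

$$
\rho(m)=\frac{1}{n_L}\mathbb E_m|\hat\epsilon|^2,\qquad \rho_L=\sup_m\rho(m).
$$

No inference scheme can explain more than a fraction $\rho_L$ of the variance of $\epsilon_L$, even if it knows every weight and the true prediction $m$. The vector $\hat\epsilon$ is also the gradient of the log-likelihood of $y$ with respect to $m$. It is therefore the exact learning signal passed to the stages above, and $n_L\rho(m)$ is the trace of the Fisher information.

## 3. Limits of Deep Predictive Coding

We first bound the recoverable error (see Section 3.1) and then turn to learning (see Section 3.2). The proofs are in Appendix A.

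### 3.1 Limits on Inference

**Definition 3: Gain and Concentration.** For each stage, let

$$
\bar v_i=\|W_i\|_{\rm op}^2\sup_{j,s}v_{i,j}(s),\qquad
\ell_i=\|W_i\|_{\rm op}^2\sup_{j,s}|v'_{i,j}(s)|,\qquad
\Omega_i=\min\{\tfrac54,\,1+4\bar v_i^2\}.
$$

The *gain* of the network is $\max_i\ell_i\sqrt{p\,\Omega_i/2}$. Its *concentration* is

$$
\mu=\max_{i,l}\ \|W_i\|_{\rm op}^{-4}\sum_r[W_i]_{rl}^4\ \le 1 .
$$

The factor $\Omega_i\in[1,5/4]$ is a correction for the Laplace tails. We call the weights delocalized when $\mu$ is small. For example, filters with $T$ taps of comparable size have $\mu=O(1/T)$.

**Proposition 1.** Consider a generative DPCN with gain at most $g$, concentration $\mu$, and $n_{i-1}\le b\,n_i$ for all $i$, where $b\ge1$. Let

$$
x_0=1,\qquad x_i=\frac{g^2x_{i-1}^2}{1+g^2x_{i-1}^2}. \tag{3.1}
$$

There are positive constants $K,C,c$, depending only on $g$, $p$, and $b$, such that:

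(i) For every $g$, $\ \sqrt{\rho_L}\le\sqrt{x_L}+K^{4^L}\mu^{1/4}$.

(ii) If $g<2$, then $\rho_L\le C\big(e^{-c2^L}+\mu^{c}\big)$ for every $L$.

For $g<2$, the sequence (3.1) tends to zero. For $g\ge2$, it decreases to $\frac12\big(1+\sqrt{1-4/g^2}\big)$. The limit jumps from $0$ to $1/2$ at $g=2$.

As an illustration, take (2.1) with $2\times2$ pooling and $\alpha=\tau=\|D_i\|_{\rm op}=1$. The gain is below one. As $\mu\to0$, the bounds for the first five stages are at most

$$
\tfrac12,\quad\tfrac15,\quad\tfrac1{26},\quad\tfrac1{677},\quad\tfrac1{458330}.
$$

Removing the stimulus noise postpones the decay by at most one stage, since the proposition can be applied with $\kappa_1$ as the stimulus.

The states of the next stage are hidden as well.

**Proposition 2.** Let $m_L=W\gamma$, where $\|W\|_{\rm op}\le1$ and $\gamma_l=V_l^{1/2}\xi_l$ for $l=1,\dots,k$. Here, the $\xi_l$ are new independent unit-variance Laplace variables, and $V\in[0,1]^k$ is any random vector independent of all the noise. For an absolute constant $C$,

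$$
\frac1k\,\mathbb E\big|\mathbb E[\gamma\mid y]\big|^2\le C\sqrt{\rho_L\,n_L/k}.
$$

### 3.2 Limits on Learning

We give the learner more than an unsupervised DPCN has. A lower bound in this setting also applies to unsupervised learning.

**Definition 4: Learnable Fraction.** Let $m_L=\Theta z$, where $\Theta\in\mathbb R^{n_L\times k}$ has independent $N(0,1/k)$ entries. The activity $z$ is independent of $\Theta$, with $|z|^2=k$ and $\mathbb E zz^\top=I$. The learner knows stages $1,\dots,L$ and receives $N$ pairs $(z,y)$ that are independent given $\Theta$. Set

$$
\Lambda(N)=1-\inf_{\hat\Theta}\frac{\mathbb E|\hat\Theta-\Theta|^2}{\mathbb E|\Theta|^2},
$$

where the infimum is over all estimators.

**Proposition 3.** For every generative DPCN, $\Lambda(N)\le N\rho_L/k$. Under the assumptions of Proposition 1(ii), learning a fraction $\eta$ therefore requires

$$
N\ \ge\ \frac{\eta\,k}{C\big(e^{-c2^L}+\mu^c\big)} .
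$$

This bound places no restriction on computation. No inertial sequence, restart rule, or amount of top-down feed-back can circumvent it.

## 4. Explicit Networks

We now show that these limits are attained. The proofs are in Appendix B.

### 4.1 Network Preliminaries

**Definition 5: Orthogonal Network and Energy Read-Out.** Let $n_i=p^{L-i}n_L$. Let the $W_i$ be independent, uniformly distributed orthogonal matrices. All links equal one function $v$ with $v'>0$. The energy read-out starts from $\hat\kappa_0=y$ and computes

$$
e_{i,j}=\sum_{a=1}^p[W_i^\top\hat\kappa_{i-1}]_{(j,a)}^2,\qquad
\hat\kappa_{i,j}=e_{i,j}-\frac1{n_i}\sum_{j'}e_{i,j'} .
$$

The read-out is a cascade of the energy units of Adelson and Bergen [15]. For these networks, $\mu\to0$ in probability as $n_L\to\infty$. This holds because the largest squared entry of a uniform $n\times n$ orthogonal matrix is $O(\log n/n)$ with high probability.

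**Definition 6: Sign-Splitting Network.** Let $p=1$ and $n_i=2^{L-i+2}$. All links equal one strictly increasing function $v$. Each $W_i$ is block diagonal with blocks

$$
\frac12\begin{pmatrix}1&1\\-1&-1\\1&-1\\-1&1\end{pmatrix}.
$$

The top prediction is $m_L=(z,-z,\theta z,-\theta z)$. Here, $z$ is a Laplace state and $\theta\in\{-1,1\}$ is an unknown weight.

### 4.2 Results and Discussions

**Proposition 4.** Consider an orthogonal network of fixed depth, with either $m_L=0$ or $m_L$ an independent standard Gaussian vector. As $n_L\to\infty$, the cosine between $\hat\kappa_L$ and $\kappa_L$ converges in probability to a constant $\sqrt{r_L}$. In the first case, $\rho(0)\ge r_L-o(1)$ in probability. In both cases:

(i) For every $v$ and $p$, there is a constant $C$ such that $r_L\ge e^{-C2^L}$ for all $L$.

(ii) For every $g,\delta>0$ and $L$, there are $p$ and a link $v(s)=c_0\,\sigma(\log2+\tau s)^2$ for which the gain is $g$ and $r_L\ge x_L-\delta$.

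(iii) For every $g>2$, one such choice of $p$ and $v$ gives $r_L\ge1/2$ for all $L$. For this choice, $\Lambda(k)\ge1/8-o(1)$ at every fixed depth, on average over the weights.

Part (i) shows that the doubly exponential order is correct. Part (ii) shows that $x_L$ is the best bound that depends only on gain and depth. Part (iii) shows that the threshold $g=2$ is exact, both for inference and for learning in the sense of Definition 4.

Proposition 1 stops improving at a floor set by $\mu$. The next result has no floor and needs no condition on the gain.

**Proposition 5.** In a sign-splitting network, the two values of $\theta$ give different stimulus distributions. Their total-variation distance is at most $\delta^{n_0/8}$, where $\delta=\mathbb P(Z^2\le\sup v)<1$ for a standard Gaussian $Z$. Identifying $\theta$ with error probability at most $1/3$ requires at least $\frac13\delta^{-n_0/8}$ stimuli.

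These weights have orthonormal columns, and the depth is logarithmic in the stimulus dimension. Good conditioning and identifiability are thus not enough for a polynomial guarantee on recovering DPCN weights. The construction shares a sign between two branches. Secret sharing on trees has been used before, for a different purpose, by Mossel [16].

## 5. Conclusions

We have shown that the generative model of a DPCN has a statistical depth limit. With delocalized weights and gain below two, learning signals vanish doubly exponentially with depth, down to a floor set by the delocalization. Above two, they can persist. Since the gain grows as $\sqrt p$, larger pools are one way to cross the threshold. Faster inference does not change it.

These results do not contradict the three-stage experiments in [1]. Natural images are not drawn from the model, and our finite-width constants are too large for numerical predictions at practical sizes. Our positive learning result assumes that the lower stages are known and the top activity is observed. Unsupervised learning of all stages above the threshold remains open, as does the effect of temporal feed-back.

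## Appendix A

We represent the learning signal by a differential operator and move that operator down the network. Its multilinear part obeys (3.1). We then show that the remainder is small.

Replacing $W_i$ by $W_i/\|W_i\|_{\rm op}$ and $v_{i,j}$ by $\|W_i\|_{\rm op}^2v_{i,j}$ changes none of the quantities in Proposition 1. We therefore assume that $\|W_i\|_{\rm op}=1$.

Fix $m_L$ and a bounded measurable $f:\mathbb R^{n_0}\to\mathbb R^{n_L}$ with $\mathbb E|f(y)|^2\le1$. Put

$$
H_i(\kappa)=\mathbb E[f(y)\mid\kappa_i=\kappa],\qquad F_i(m)=\mathbb E H_i(m+\epsilon_i).
$$

Each $F_i$ has bounded derivatives of all orders. Duality and Gaussian integration by parts give

$$
\sqrt{n_L\rho(m_L)}=\sup_f\mathbb E\langle\epsilon_L,f(y)\rangle=\sup_f\operatorname{div}F_L(m_L). \tag{A.1}
$$

**Polynomial norms.** Let $P(u)=\sum_\alpha P_\alpha u^\alpha$ have scalar or vector coefficients. We use the Fock norms [17]

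$$
\|P\|_t^2=\sum_\alpha t^{|\alpha|}\alpha!\,|P_\alpha|^2=\sum_d\frac{t^d}{d!}|\nabla^dP(0)|^2,\qquad \|P\|=\|P\|_1 .
$$

Monomials are orthogonal, and inner products factor over disjoint sets of variables. The second expression shows that $\|P(W^\top\cdot)\|_t\le\|P\|_t$ whenever $\|W\|_{\rm op}\le1$.

Write $P=M+R$, where $M$ collects the multilinear monomials. Comparing coefficients gives $\|M\|_t\le\|P\|_t$ and

$$
\|\partial_rM\|\le\|\partial_rP\|,\qquad
\sum_r\|\partial_rP\|^2\le(\deg P)\|P\|^2,\qquad
\|R\|^2\le\sum_r\|\partial_r^2P\|^2. \tag{A.2}
$$

For coefficients in $\mathbb R^{n_L}$, let $[P,F]=\sum_\alpha\langle P_\alpha,\partial^\alpha F\rangle$. Let $\mathcal F_i$ be generated by the noise of the stages above $i$, and let $\mathbb E_i$ denote expectation given $\mathcal F_i$. We have $\partial^\alpha F_i(m)=\mathbb E[\mathrm{He}_\alpha(\epsilon_i)H_i(m+\epsilon_i)]$. The Hermite polynomials $\mathrm{He}_\alpha$ are orthogonal with squared norms $\alpha!$, and $\mathbb E|H_i(\kappa_i)|^2\le1$. Hence every $\mathcal F_i$-measurable $P$ satisfies

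$$
\big|\mathbb E[P,F_i](m_i)\big|\le(\mathbb E\|P\|^2)^{1/2}. \tag{A.3}
$$

**Differentiating a variance.** For a unit-variance Laplace variable $\xi$, let $\omega=(1+\sqrt2|\xi|)/2$. Then $\mathbb E\omega^2=5/4$. Integration by parts gives the Stein identity $\mathbb E[\xi h(\xi)]=\mathbb E[\omega h'(\xi)]$.

The law of $\xi$ has characteristic function $\varphi(s)=(1+s^2/2)^{-1}$. Weighted by $\omega$, it has characteristic function $\varphi^2=\varphi-\frac12s^2\varphi^2$. Thus $\mathbb E[\omega h]=\mathbb Eh+\frac12\mathbb E[\omega h'']$. For a smooth $\Phi$ with bounded derivatives, evaluated at $\sqrt v\,\xi$, the two identities give

$$
\frac{d}{dv}\mathbb E\Phi=\mathbb E\big[\tfrac12\omega\Phi''\big]=\mathbb E\big[\tfrac12\Phi''+\tfrac14v\,\omega\Phi''''\big]. \tag{A.4}
$$

**The operators.** At each stage, choose a degree $\Delta_i\in\{2,4\}$, where $4$ is allowed only if $\bar v_i\le1/4$. For a state $l=(j,a)$, let $\omega_l$ be the weight formed from $\xi_{i,l}$. Define $q_l$, and choose a number $g_i$, as follows:

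$$
\begin{aligned}
\Delta_i=2:&\quad q_l=\tfrac12\omega_lu_l^2, && g_i^2\ge\tfrac54\cdot\tfrac p2\ell_i^2,\\
\Delta_i=4:&\quad q_l=\tfrac12u_l^2+\tfrac14v_{i,j}(\kappa_{i,j})\,\omega_lu_l^4, && g_i^2\ge(1+4\bar v_i^2)\tfrac p2\ell_i^2 .
\end{aligned}
$$

Let $t_0=1$ and $t_i=g_i^2t_{i-1}^2/(1+g_i^2t_{i-1}^2)$. For each pool $j$ of stage $i$, set

$$
\phi_j=t_i\epsilon_{i,j}+(1-t_i)\,v'_{i,j}(\kappa_{i,j})\sum_{a=1}^pq_{(j,a)} .
$$

This divides a derivative between the local noise and the stage below, as in Blachman's proof of Stam's inequality [18].

Start from $P_L(u)=u$. Given $P_i=M_i+R_i$, with $M_i$ its multilinear part, define

$$
Q_i=M_i(\phi_1,\dots,\phi_{n_i}),\qquad P_{i-1}(u)=Q_i(W_i^\top u).
$$

Then $P_i$ is $\mathcal F_i$-measurable. Its degree is at most $d_i$, where $d_L=1$ and $d_{i-1}=\Delta_id_i$. We will use that $\sum_{i'>i}d_{i'}\le d_i$ and $L-i\le d_i$. We write $\phi_S=\prod_{j\in S}\phi_j$.

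**Proposition A.1.** For $1\le i\le L$, we have $[M_i,F_i](m_i)=\mathbb E_i[P_{i-1},F_{i-1}](m_{i-1})$.

**Proof:** Let $\Phi(\gamma)=F_{i-1}(W_i\gamma)$, so that $H_i(\kappa_i)$ is the average of $\Phi(\gamma_i)$ over $\xi_i$. For a set $U$ of distinct causes, apply (A.4) to one pool at a time. This gives

$$
\partial_UH_i(\kappa_i)=\mathbb E_{\xi_i}\Big[\prod_{j\in U}\Big(v'_{i,j}(\kappa_{i,j})\sum_aq_{(j,a)}(\partial)\Big)\Phi(\gamma_i)\Big].
$$

The derivatives act only on $\Phi$, because the coefficients for one pool do not involve the other pools.

For every $T\subseteq S$, Gaussian integration by parts gives

$$
\partial_SF_i(m_i)=\mathbb E_i\Big[\prod_{j\in T}\epsilon_{i,j}\ \partial_{S\setminus T}H_i(\kappa_i)\Big].
$$

Average these identities with weights $t_i^{|T|}(1-t_i)^{|S\setminus T|}$. We obtain $\partial_SF_i(m_i)=\mathbb E_i[\phi_S(\partial)\Phi(\gamma_i)]$. Linearity and the chain rule finish the proof. ∎

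Consider a random polynomial that, given $\mathcal F_i$, involves only the variables and noise of pool $j$. Call it *centered* if its constant term has conditional mean zero. Each $\phi_j$ is centered. The pools are conditionally independent, so the inner product $\mathbb E_i\langle\cdot,\cdot\rangle_t$ factors over them. Products of centered factors over different sets of pools are therefore orthogonal.

**Proposition A.2.** We have $\mathbb E\|P_0\|^2\le t_Ln_L$.

**Proof:** Let $t\le1$, and average over $\xi_{i,l}$. The mean of $\|q_l\|_t^2$ is $\frac54\cdot\frac12t^2$ if $\Delta_i=2$. It is at most $\frac12t^2(1+\frac{15}4\bar v_i^2)$ if $\Delta_i=4$. The summands of $\phi_j$ are orthogonal, so

$$
\mathbb E_i\|\phi_j\|_{t_{i-1}}^2\le t_i^2+(1-t_i)^2g_i^2t_{i-1}^2=t_i .
$$

Orthogonality of the products $\phi_S$ now gives

$$
\mathbb E_i\|P_{i-1}\|_{t_{i-1}}^2\le\mathbb E_i\|Q_i\|_{t_{i-1}}^2\le\|M_i\|_{t_i}^2\le\|P_i\|_{t_i}^2 .
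$$

Iterate, and use $\|P_L\|_{t_L}^2=t_Ln_L$. ∎

We next control the remainders. Below, $K$ depends only on $g,p,b$ and is enlarged finitely many times. The coefficients of $\phi_j$ have bounded moments, so $\mathbb E_i\|\phi_j\|^4\le K_0^2$ for some $K_0\ge1$ that depends only on $g$ and $p$. We write $\partial_a$ for the derivative in a direction $a$.

**Proposition A.3.** Let $\beta_{i,l}=\|\partial_lQ_i\|^2$. Then $\mathbb E\|P_i\|^2\le K^{d_i}n_L$ and $(\mathbb E\beta_{i,l}^2)^{1/2}\le K^{d_{i-1}}$. Moreover, for every outcome and every vector $a$,

$$
\|\partial_aP_{i-1}\|^2\le\sum_l[W_i^\top a]_l^2\,\beta_{i,l}. \tag{A.5}
$$

**Proof:** We first show that every $\mathcal F_i$-measurable multilinear $M=\sum_SM_Su^S$ satisfies

$$
(\mathbb E_i\|M(\phi)\|^4)^{1/2}\le\sum_S(4K_0)^{|S|}|M_S|^2. \tag{A.6}
$$

We follow the usual induction for Bonami's lemma [19]. Write $M(\phi)=U+\phi_jV$, where $U$ and $V$ do not involve pool $j$. Then

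$$
\|M(\phi)\|^2=\|U\|^2+2t_i\epsilon_{i,j}\langle U,V\rangle+\|\phi_j\|^2\|V\|^2,
$$

and $|t_i\epsilon_{i,j}|\le\|\phi_j\|$. Square this and average over pool $j$. With $X=\|U\|^2$ and $Y=K_0\|V\|^2$, the result is at most

$$
X^2+6XY+4X^{1/2}Y^{3/2}+Y^2\le(X+4Y)^2 .
$$

Minkowski's inequality and induction on the number of pools prove (A.6). In particular, $\mathbb E\|P_{i-1}\|^2\le K^{d_i}\mathbb E\|P_i\|^2$, which gives the first claim.

The polynomial $Q_i$ is even in each variable. Its partial derivatives are therefore mutually orthogonal. Since $\|\partial_aP_{i-1}\|\le\|\partial_{W_i^\top a}Q_i\|$, we obtain (A.5).

For $l$ in pool $j$, we have $\beta_{i,l}=\|\partial_l\phi_j\|^2\,\|(\partial_jM_i)(\phi)\|^2$. The two factors are conditionally independent. By (A.2) and (A.6),

$$
(\mathbb E_i\beta_{i,l}^2)^{1/2}\le K^{d_i}\|\partial_jP_i\|^2 .
$$

Let $\eta_i=\max_j(\mathbb E\|\partial_jP_i\|^4)^{1/2}$, so that $\eta_L=1$. The rows of $W_i$ have norm at most one. By (A.5),

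$$
\eta_{i-1}\le\max_l(\mathbb E\beta_{i,l}^2)^{1/2}\le K^{d_i}\eta_i .
$$

Iterating gives the bound on $\beta_{i,l}$. ∎

Delocalization enters only in the next step.

**Proposition A.4.** For $1\le i\le L$, we have $\mathbb E\|R_i\|^2\le K^{d_0}\mu^{1/2}n_L$.

**Proof:** Fix a stage $i$. Let $w_r$ be row $r$ of $W_i$, and set $A_{rj}=\sum_a[W_i]_{r,(j,a)}^2$. The row sums of $A$ are at most $1$, and its column sums are at most $p$. By Cauchy–Schwarz,

$$
\sum_rA_{rj}A_{rj'}\le p^2\mu\quad\text{for all }j,j'. \tag{A.7}
$$

Let $\psi_{rj}=\partial_{w_r}\phi_j$ and $\chi_{rj}=\partial_{w_r}^2\phi_j$. By (A.2),

$$
\mathbb E_i\|\psi_{rj}\|^2\le KA_{rj},\qquad \mathbb E_i\|\chi_{rj}\|^2\le KA_{rj}^2 .
$$

The polynomial $\psi_{rj}$ has no constant term, so it is centered. Let $B_{rj}$ be the conditional mean of the constant term of $\chi_{rj}$. The matrix $B$ is $\mathcal F_i$-measurable, and $|B_{rj}|\le K^{1/2}A_{rj}$. Schur's test and (A.7) give, for every outcome,

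$$
\|B\|_{\rm op}^2\le K,\qquad |B|^2\le K\mu n_i . \tag{A.8}
$$

With $B_r$ denoting row $r$ of $B$, the product rule yields

$$
\partial_{w_r}^2Q_i=(\partial_{B_r}M_i)(\phi)+\sum_SM_{i,S}\Bigg(\sum_{\substack{j,j'\in S\\ j\ne j'}}\psi_{rj}\psi_{rj'}\phi_{S\setminus\{j,j'\}}+\sum_{j\in S}(\chi_{rj}-B_{rj})\phi_{S\setminus\{j\}}\Bigg).
$$

Each term in the bracket is a product of centered factors over exactly the pools in $S$. Brackets for different $S$ are thus orthogonal. A bracket has at most $d_i^2$ terms. Each has conditional mean squared norm at most $K^{d_i}A_{rj}A_{rj'}$, with $j'=j$ in the second sum. By (A.7), the sum over $S$ contributes at most $K^{d_i}\mu\|M_i\|^2$ after summing over $r$.

For the first term, use (A.6) and $M_i=P_i-R_i$. By (A.2), $\sum_r\|\partial_{B_r}R_i\|^2\le\|B\|_{\rm op}^2d_i\|R_i\|^2$. Also, $\|R_{i-1}\|^2\le\sum_r\|\partial_{w_r}^2Q_i\|^2$. Together, these give

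$$
\mathbb E\|R_{i-1}\|^2\le K^{d_i}\Big(\mu n_L+\mathbb E\|R_i\|^2+\mathbb E\sum_r\|\partial_{B_r}P_i\|^2\Big). \tag{A.9}
$$

If $i=L$, the last sum equals $|B|^2\le K\mu n_L$. If $i<L$, then (A.5) bounds it by $\sum_l\lambda_l\beta_{i+1,l}$, where $\lambda_l$ is the squared norm of column $l$ of $BW_{i+1}$. The $\lambda_l$ and $\beta_{i+1,l}$ may be dependent. However, (A.8) gives the deterministic bound

$$
\sum_l\lambda_l^2\le\|B\|_{\rm op}^2|B|^2\le K\mu n_i .
$$

Both $n_i$ and $n_{i+1}$ are at most $b^{d_i}n_L$. Cauchy–Schwarz and Proposition A.3 then yield

$$
\mathbb E\sum_l\lambda_l\beta_{i+1,l}\le(K\mu n_i)^{1/2}(pn_{i+1})^{1/2}\max_l(\mathbb E\beta_{i+1,l}^2)^{1/2}\le K^{d_i}\mu^{1/2}n_L .
$$

Hence (A.9) becomes $\mathbb E\|R_{i-1}\|^2\le K^{d_i}(\mu^{1/2}n_L+\mathbb E\|R_i\|^2)$. Since $R_L=0$, iteration proves the claim. ∎

We can now prove the results of Section 3.

**Proof of Proposition 1:** We have $\operatorname{div}F_L=[P_L,F_L]$. Applying Proposition A.1 at each stage gives

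$$
\operatorname{div}F_L(m_L)=\mathbb E[P_0,F_0](m_0)+\sum_{i=1}^L\mathbb E[R_i,F_i](m_i).
$$

Combine (A.1), (A.3), and Propositions A.2 and A.4. The constants do not depend on $m_L$, so

$$
\sqrt{\rho_L}\le\sqrt{t_L}+K^{d_0}\mu^{1/4}. \tag{A.10}
$$

For (i), take $\Delta_i=4$ when $\bar v_i\le1/4$, and $\Delta_i=2$ otherwise. Then $g_i=g$ is allowed. Thus $t_L=x_L$ and $d_0\le4^L$.

For (ii), note that $g^2t^2/(1+g^2t^2)\le gt/2$. Choose $L_0$ with $(g/2)^{L_0}\le1/15$. Use the preceding choices for $i\le L_0$. For $i>L_0$, take $\Delta_i=2$ and $g_i^2=5$, which is allowed because $\frac54g^2<5$. Then $t_{L_0}\le1/15$, and $5t_i\le(5t_{i-1})^2$ afterwards. Hence $t_L\le3^{-2^{L-L_0}}$ for $L\ge L_0$, while $d_0\le2^{L_0+L}$. By (A.10), for all $L$,

$$
\rho_L\le C_1\big(e^{-c_12^L}+\mu^{1/2}e^{C_12^L}\big).
$$

The stimulus depends on $\epsilon_L$ only through $\kappa_{L-L'}$, for any $1\le L'\le L$. By Jensen's inequality, we may apply this bound to the top $L'$ stages alone. Choose the largest such $L'$ with $e^{C_12^{L'}}\le\mu^{-1/4}$. If there is none, then $\mu$ is bounded below by a constant and the claim is trivial. Otherwise, the second term is at most $\mu^{1/4}$. The first is $e^{-c_12^L}$ if $L'=L$, and at most $\mu^{c_1/(8C_1)}$ if $L'<L$. ∎

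**Proof of Proposition 2:** Let $Z_l=[W^\top\hat\epsilon]_l$, where $\hat\epsilon$ is evaluated at the true prediction $m_L$. For a bounded scalar function $h$, we have $\nabla_m\mathbb E_mh(y)=\mathbb E_m[\hat\epsilon\,h(y)]$. The Stein identity for $\xi_l$ gives

$$
\mathbb E[\gamma_lh(y)]=\mathbb E[V_l\omega_lZ_lh(y)].
$$

Thus $\mathbb E[\gamma_l\mid y]=\mathbb E[V_l\omega_lZ_l\mid y]$. Jensen's inequality gives $\mathbb EZ_l^4\le3$. By Hölder's inequality,

$$
\mathbb E\big(\mathbb E[\gamma_l\mid y]\big)^2\le\mathbb E[\omega_l^2Z_l^2]\le(3\,\mathbb E\omega^8)^{1/4}(\mathbb EZ_l^2)^{1/2}.
$$

Sum over $l$, and use Cauchy–Schwarz with $\sum_l\mathbb EZ_l^2\le n_L\rho_L$. ∎

**Proof of Proposition 3:** This is the van Trees argument [20]. The gradient in $\Theta$ of the joint log-density of $\Theta$ and the data is

$$
J=-k\Theta+\sum_{s=1}^N\hat\epsilon^{(s)}z^{(s)\top}.
$$

Given $\Theta$, the summands are independent and have mean zero. Therefore, $\mathbb E|J|^2\le k^2n_L+Nkn_L\rho_L$. For any square-integrable estimator, integration by parts in $\Theta$ gives $\mathbb E\langle\hat\Theta-\Theta,J\rangle=kn_L$. By Cauchy–Schwarz,

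$$
\mathbb E|\hat\Theta-\Theta|^2\ge\frac{n_L}{1+N\rho_L/k}.
$$

Since $\mathbb E|\Theta|^2=n_L$, the claim follows. ∎

## Appendix B

We first compute the performance of the energy read-out. The argument is a single step of the conditioning technique used for state evolution [11].

Let $\nu_L\in\{0,1\}$ be the variance of the entries of $m_L$. Define $X_i\sim N(0,1+\nu_i)$ and $\nu_{i-1}=\mathbb Ev(X_i)$.

**Proposition B.1.** In an orthogonal network, the cosine between $\hat\kappa_i$ and $\kappa_i$ converges in probability to $\sqrt{r_i}$, where $r_0=1$ and

$$
\frac1{r_i}=\frac{(p+2)\operatorname{Var}v(X_i)+3\,\mathbb Ev(X_i)^2+2(1+\nu_{i-1})^2r_{i-1}^{-2}}{p\,(1+\nu_i)\,\big(\mathbb Ev'(X_i)\big)^2}. \tag{B.1}
$$

**Proof:** Write $\kappa_{i-1}=W_i\zeta_i$, where $\zeta_i=\gamma_i+W_i^\top\epsilon_{i-1}$. The vector $W_i^\top\epsilon_{i-1}$ is standard Gaussian and independent of $W_i$, $\xi_i$, and $\kappa_i$. Thus every $\kappa_i$ is rotationally invariant.

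Downward induction and the law of large numbers give $|\kappa_i|^2/n_i\to1+\nu_i$. Consequently, $\kappa_i$ is a scalar $1+o_P(1)$ times a vector of independent copies of $X_i$. This scalar does not affect the empirical moments used in the induction or below, because $\sqrt v$ is bounded and continuous.

Now assume the claim at stage $i-1$. Condition on $\kappa_i$, $\xi_i$, $\zeta_i$, $\kappa_{i-1}$, and the lower stages. Then $\hat\kappa_{i-1}$ is fixed, and $W_i$ is uniform subject to $W_i\zeta_i=\kappa_{i-1}$. The vector $W_i^\top\hat\kappa_{i-1}$ makes the same angle with $\zeta_i$ as $\hat\kappa_{i-1}$ makes with $\kappa_{i-1}$. Its component orthogonal to $\zeta_i$ has a uniform direction. It can therefore be represented as a positive multiple of

$$
(1+o_P(1))\zeta_i+(\varsigma+o_P(1))Z,\qquad \varsigma^2=(1+\nu_{i-1})(r_{i-1}^{-1}-1),
$$

where $Z$ is an independent standard Gaussian vector.

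Positive scaling does not change the direction of $\hat\kappa_i$. By the law of large numbers, the limiting cosine is the correlation between $X_i$ and

$$
Y=\frac1p\sum_{a=1}^p\Big(\sqrt{v(X_i)}\,\xi_a+\sqrt{1+\varsigma^2}\,Z_a\Big)^2,
$$

where $X_i$, the Laplace variables $\xi_a$, and the standard Gaussians $Z_a$ are independent. Gaussian integration by parts gives $\operatorname{Cov}(X_i,Y)=(1+\nu_i)\mathbb Ev'(X_i)>0$. Since $\mathbb E\xi^4=6$,

$$
\operatorname{Var}Y=\operatorname{Var}v(X_i)+\frac1p\,\mathbb E\big[2(v(X_i)+1+\varsigma^2)^2+3v(X_i)^2\big].
$$

Substituting $\nu_{i-1}+1+\varsigma^2=(1+\nu_{i-1})/r_{i-1}$ yields (B.1). ∎

**Proof of Proposition 4:** Proposition B.1 gives the convergence. When $m_L=0$, we have $\kappa_L=\epsilon_L$. Take $f=\hat\kappa_L/|\hat\kappa_L|$ in (A.1). The variables $\langle\epsilon_L,f\rangle/\sqrt{n_L}$ are bounded in $L^2$, so they converge in $L^1$ to $\sqrt{r_L}$. So do their conditional means given the weights. Hence $\rho(0)\ge r_L-o(1)$ in probability.

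For (i), every $\nu_i$ lies in $[0,\max\{1,\sup v\}]$. Thus $\mathbb Ev'(X_i)$ is bounded below, uniformly in $i$ and $L$. By (B.1), $1/r_i\le C'/r_{i-1}^2$ for a constant $C'$. Therefore, $r_L\ge(C')^{1-2^L}$.

For (ii), the derivative of $\sigma^2$ attains its maximum, $8/27$, at $\log2$. The stated link thus has maximal slope $\ell=8c_0\tau/27$. Given $\tau$ and $p$, choose $c_0$ so that the gain is $g$. We use three facts.

- As $\tau\to0$, $\mathbb Ev'(X_i)/\ell\to1$, uniformly over $\nu_i\in[0,1]$. This ratio does not depend on $c_0$.
- Since $v$ is $\ell$-Lipschitz, $\operatorname{Var}v(X_i)\le\ell^2(1+\nu_i)$.
- For fixed $\tau$, as $p\to\infty$, we have $c_0\to0$, $p\ell^2/2\to g^2$, and $c_0^2/(p\ell^2)\to0$. Also, $\nu_{i-1}\le\sup v=c_0$.

Fix $\delta'>0$. Choosing $\tau$ small and then $p$ large in (B.1) gives

$$
\frac1{r_i}\le(1+\delta')\Big(1+\frac1{g^2r_{i-1}^2}\Big) \tag{B.2}
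$$

for all $i$ and $L$. For fixed $L$, a small enough $\delta'$ gives $r_L\ge x_L-\delta$.

For (iii), choose $\delta'$ with $(1+\delta')(1+4/g^2)\le2$. By (B.2), $r_{i-1}\ge1/2$ implies $r_i\ge1/2$.

It remains to bound $\Lambda(k)$. In Definition 4, $m_L=\Theta z$ is standard Gaussian. Rescale the read-out so that $|\hat\kappa_L|^2=n_L$, and form

$$
T=\frac1k\sum_{s=1}^k\hat\kappa_L^{(s)}z^{(s)\top}.
$$

Given $\kappa_L$ and the lower stages, the mean of $m_L$ is $\kappa_L/2$. Hence

$$
\mathbb E\langle T,\Theta\rangle=\tfrac12\mathbb E\langle\hat\kappa_L,\kappa_L\rangle=n_L\big(\sqrt{r_L/2}+o(1)\big).
$$

Given $\Theta$ and the weights, the summands of $T$ are independent, and each has squared norm $n_Lk$. Their common mean has squared norm at most $n_L$, by Bessel's inequality and $\mathbb Ezz^\top=I$. Thus $\mathbb E|T|^2\le2n_L$. The best scalar multiple of $T$ explains a fraction

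$$
\frac{(\mathbb E\langle T,\Theta\rangle)^2}{n_L\,\mathbb E|T|^2}\ge\frac{r_L}{4}-o(1)\ge\frac18-o(1)
$$

of the variance of $\Theta$. ∎

**Proof of Proposition 5:** The causes form pairs, and the pairs form two binary trees. Let $\Pi_i(m)$ be the law of the stimulus entries below a stage-$i$ pair with prediction $(m,-m)$. Set

$$
O_i(m)=\tfrac12\big(\Pi_i(m)-\Pi_i(-m)\big),\qquad \delta_i=\sup_m\|O_i(m)\|_{L^1}.
$$

If the pair has states $\gamma^+$ and $\gamma^-$, its two children receive $m'=(\gamma^++\gamma^-)/2$ and $m''=(\gamma^+-\gamma^-)/2$. Thus $\Pi_i(m)=\mathbb E[\Pi_{i-1}(m')\otimes\Pi_{i-1}(m'')]$.

Replacing $m$ by $-m$ exchanges $\gamma^+$ and $\gamma^-$ in law. This fixes $m'$ and negates $m''$. Moreover, $(m',m'')$ has the same law as $(-m',-m'')$, because the states are symmetric. These two symmetries give

$$
O_i(m)=\mathbb E[\Pi_{i-1}(m')\otimes O_{i-1}(m'')]=\mathbb E[O_{i-1}(m')\otimes O_{i-1}(m'')].
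$$

Hence $\delta_i\le\delta_{i-1}^2$.

At the stimulus, $\|O_0(m)\|_{L^1}=\mathbb P(|Z|\le\sqrt2|m|)$. This is at most one, and it is concave and increasing in $|m|$. Since $\mathbb E(m')^2\le\frac12\sup v$, Jensen's inequality gives $\delta_1\le\delta$. Therefore,

$$
\delta_L\le\delta^{2^{L-1}}=\delta^{n_0/8}.
$$

The two stimulus laws differ by $2\,\mathbb E[\Pi_L(z)\otimes O_L(z)]$, so their total-variation distance is at most $\delta_L$. For $N$ stimuli, it is at most $N\delta_L$. A test with error probability at most $1/3$ needs this distance to be at least $1/3$.

Finally, we show that the two laws differ. The law of $\kappa_{i-1}$ determines that of $m_{i-1}$, by Gaussian deconvolution. It then determines the law of $\gamma_i$, because $W_i$ is injective. For $s_j\ge0$,

$$
\mathbb P\big(|\gamma_{i,j}|>s_j\text{ for all }j\big)=\mathbb E\exp\Big(-\sum_js_j\sqrt{2/v(\kappa_{i,j})}\Big).
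$$

Uniqueness of Laplace transforms and strict monotonicity of $v$ determine the law of $\kappa_i$. By induction and one more deconvolution, the law of $y$ determines the law of $m_L$, which depends on $\theta$. ∎
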